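# Dual methods with optimal rates beyond $O(1/k^2)$ for separable convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\sum_i f_i(x_i)+g(Ax)$, where each $f_i$ is strongly convex on $\mathbb R^d$ and $g$ is convex and Lipschitz. A dual method chooses one multiplier per iteration and observes the solutions and values of the Lagrangian subproblems. Accelerated dual methods decrease the primal function at rate $O(1/k^2)$. We determine the optimal rate for every block dimension $d$, up to logarithmic factors. It is faster than any power of $1/k$ for $d=1$, it is $1/k^4$ for $d=2$, and it is $1/k^{2+4/(d+1)}$ for $d\ge3$. A deterministic method attains these rates without averaging primal iterates. The lower bounds hold for all randomized dual methods and all primal outputs.

## 1 Introduction

This paper asks how fast a dual method can decrease the primal function of a separable, strongly convex problem. Analyses of dual gradient methods use separability to make each iteration cheap. We show that it also reduces the number of iterations, and we find by how much.

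Tseng's alternating minimization algorithm [2] takes proximal gradient steps on the dual problem. Beck and Teboulle [3] proved an $O(1/k)$ primal rate for its accelerated version, the fast dual proximal gradient (FDPG) method. Following Nesterov [4], Kim and Fessler [1] bounded the primal-dual gap by the dual proximal gradient norm and obtained $O(1/k^{1.5})$. Later methods for decreasing that norm [5, 6] raise this to $O(1/k^2)$, a rate that averaged primal iterates also attain [7]. Classical lower bounds [8] leave no further room without additional structure.

These methods use only the aggregate of the subproblem solutions. Disaggregated bundle methods keep a separate model for each block [9] and often need few iterations in practice [10], but we know of no worst-case rate for them that beats $1/k^2$ on large problems. The closest theoretical work is by Dong et al. [11]. They solve decomposable problems with a number of block queries nearly linear in the total dimension, choosing the queries separately for each block. Klein and Young [12] give lower bounds for aggregated Lagrangian relaxation.

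Let $\kappa$ be the reciprocal of the relative accuracy, and put
$$D:=\min\{2d,\;d+3\}.$$
We prove that the iteration complexity of dual methods is $\kappa^{1/2-1/D}$, up to factors logarithmic in $\kappa$ and in the number of blocks (Theorems 5.1 and 6.1).

| Block dimension | Iterations | Optimal primal rate |
|---|---|---|
| $d=1$ | polylogarithmic | faster than any power |
| $d=2$ | $\kappa^{1/4}$ | $1/k^4$ |
| $d=3$ | $\kappa^{1/3}$ | $1/k^3$ |
| $d\ge4$ | $\kappa^{1/2-1/(d+3)}$ | $1/k^{2+4/(d+1)}$ |

As in [10], the coupling term is known and the subproblems are the expensive part. We count evaluations of the subproblems and make no claim about the cost of the other computations.

The main difficulty is that one multiplier must serve all blocks. We handle it by adding many candidate multipliers with random signs, so that different blocks see different candidates. The lower bound shows that this superposition, together with random multipliers, is essentially the best possible.

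Several tools are borrowed. Centroid cuts with the entropic barrier [13] were used in [11], and our reweighting is in the spirit of Clarkson [14]. Counting caps through their polars comes from polytope approximation [15]. The lower bound uses a chain of hidden constraints [16], local smoothing [17], and secret sharing by linear codes [18].

Section 2 fixes the problem and the class of methods. Section 3 reduces the convergence analysis to building upper models of the blocks, and Section 4 builds them. Section 5 states the resulting method and its rate. Section 6 proves the matching lower bound, and Section 7 gives conclusions.

## 2 Optimization problem and its dual

### 2.1 The problem

We consider
$$\min_x\Big\{H(x):=\sum_{i=1}^n f_i(x_i)+g(Ax)\Big\}.\tag{P}$$
Each $f_i:\mathbb R^d\to(-\infty,+\infty]$ is proper, closed and $\sigma$-strongly convex. The function $g:\mathbb R^m\to\mathbb R$ is convex and $\gamma$-Lipschitz, as in [1, Assumption 2]. We write $A=[A_1,\dots,A_n]$ and may assume that every $A_i\ne0$.

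### 2.2 The dual problem

The dual function is $q=-\tilde q$, where
$$\tilde q(y):=F(y)+G(y),\qquad F(y):=\sum_i f_i^*(A_i^\top y),\qquad G(y):=g^*(-y).$$
We have $\max q=\min H$, and $\|y\|\le\gamma$ on $\operatorname{dom}G$. The subproblem solutions are
$$x_i(y):=\operatorname*{argmax}_{x_i}\{\langle A_i^\top y,x_i\rangle-f_i(x_i)\}.$$
The gradient $\nabla F(y)=Ax(y)$ is Lipschitz with constant $L_F:=\|A\|^2/\sigma$. By conjugacy,
$$H(x(y))-q(y)=\max_{y'}\{\langle\nabla F(y),y-y'\rangle+G(y)-G(y')\}.\tag{2.1}$$

### 2.3 Dual methods

A *dual method* knows $A$, $g$, $\sigma$ and $\gamma$, but not the $f_i$. In each iteration it *queries* one $y\in\mathbb R^m$ and receives $x_i(y)$ and $f_i(x_i(y))$ for all $i$. Equivalently, it receives the value and gradient of each $f_i^*$ at $A_i^\top y$. The methods of [1, 3] have this form.

For a target accuracy $\varepsilon\le L_F\gamma^2$, let $\kappa:=L_F\gamma^2/\varepsilon$. Constants, including those in $O(\cdot)$, depend only on $d$. The notation $\tilde O$ also hides a fixed power of $\log(2n\kappa)$, and *polynomial* means polynomially bounded in $n\kappa$. We fix an integer $\Lambda=\lceil C\log(2n\kappa)\rceil$ with $C$ sufficiently large.

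We write $\mathbb B$ for the unit ball, $K^\circ$ for the polar of $K$, and $|p|_K:=\inf\{t>0:p\in tK\}$.

## 3 Rate of convergence of the primal function

### 3.1 Preliminaries

In Sections 3–5 we rescale so that $\sigma=\|A\|=\gamma=1$. The first lemma makes one Gaussian multiplier isotropic in all blocks at once.

**Lemma 3.1.** *There are linear maps $S_i:\mathbb R^m\to\mathbb R^{d_i}$ with $d_i\le d$, and a matrix $X\succeq I/(nd)$, depending only on $A$, such that*
$$\sum_i\|S_iy\|^2\le2d\|y\|^2,\qquad S_iXS_i^\top=\varsigma_i^2I,\qquad\varsigma_i^2\le2.$$
*Moreover $F(y)=\sum_iF_i(S_iy)$ for convex $F_i$ with $1$-Lipschitz gradients. A query at $y$ gives the value and gradient of each $F_i$ at $S_iy$.*

*Proof.* Let $\mathcal Y$ be the set of positive semidefinite $m\times m$ matrices of trace one. For $Y\in\mathcal Y$, regard $\Sigma_i:=A_i^\top(Y+I/(nd))A_i$ as a positive definite operator on the range of $A_i^\top$. Note that $\sum_i\operatorname{tr}\Sigma_i\le2$. The function
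$$\psi(Y,Y'):=\sum_i\operatorname{tr}(\Sigma_i)\operatorname{tr}(\Sigma_i^{-1}A_i^\top Y'A_i)$$
is continuous in $Y$, linear in $Y'$, and satisfies $\psi(Y,Y)\le2d$. Under these conditions, Fan's inequality [19] gives a $Y$ with $\psi(Y,Y')\le2d$ for all $Y'\in\mathcal Y$.

Put $X:=Y+I/(nd)$ and $R_i:=(\Sigma_i/\operatorname{tr}\Sigma_i)^{1/2}$. Define $S_i:=R_i^{-1}A_i^\top$ and $F_i:=f_i^*\circ R_i$. The claims follow from $\|R_i\|\le1$ and from taking $Y'$ of rank one. ∎

As in [4], we regularize the dual problem:
$$\Phi:=F+\Psi,\qquad\Psi(y):=G(y)+\frac{\|y\|^2}{2\kappa},\qquad\Phi_*:=\min\Phi.$$

**Lemma 3.2.** *If $\Phi(y)-\Phi_*\le(6\kappa)^{-2}$, then $H(x(y))-q(y)\le1/\kappa$.*

*Proof.* Let $\lambda:=1/(6\kappa)$ and $y'\in\operatorname{dom}G$. Smoothness of $F$ and convexity of $\Psi$ give
$$-\lambda^2\le\Phi(y+\lambda(y'-y))-\Phi(y)\le\lambda\Big[\langle\nabla F(y),y'-y\rangle+G(y')-G(y)+\frac1{2\kappa}\Big]+2\lambda^2.$$
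By (2.1), the gap is at most $3\lambda+1/(2\kappa)$. ∎

For convex bodies $Q\subseteq Q^0$, define the entropic barrier
$$\phi_Q(x):=\sup_u\Big\{\langle u,x\rangle-\log\Big(\frac1{\operatorname{vol}Q^0}\int_Qe^{\langle u,z\rangle}dz\Big)\Big\}.$$
It is nonnegative and increases when $Q$ shrinks. It is differentiable on the interior of $Q$ and infinite elsewhere. If $u=\nabla\phi_Q(x)$, then $x$ is the mean of the density proportional to $e^{\langle u,z\rangle}$ on $Q$ [13].

**Lemma 3.3.** *(i) If $x+r\mathbb B\subseteq Q$, then $\phi_Q(x)\le\log(\operatorname{vol}Q^0/\operatorname{vol}(r\mathbb B))$.*

*(ii) If $x\in\operatorname{int}Q$ and a convex body $Q'\subseteq Q$ does not contain $x$, then for all $x'$,*
$$\phi_{Q'}(x')\ge\phi_Q(x)+\langle\nabla\phi_Q(x),x'-x\rangle+1/e.$$

*Proof.* Part (i) is Jensen's inequality on the ball. For (ii), a closed halfspace containing the mean of a log-concave density has mass at least $1/e$ [20]. So for $u=\nabla\phi_Q(x)$, the integral over $Q'$ is at most $1-1/e$ times the integral over $Q$. Use this $u$ in the definition of $\phi_{Q'}$. ∎

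### 3.2 Relating upper models to the gap decrease

Let $\hat F_i$ be the maximum of the tangent planes of $F_i$ at all points queried so far. Put $\hat\Phi:=\sum_i\hat F_i\circ S_i+\Psi$.

The method runs in phases. A phase starts with a queried point $\bar y$ and a number $\Gamma>0$ such that $\Phi(\bar y)-\min\hat\Phi\le\Gamma$. The optimality condition for $\hat\Phi$ provides affine functions $a_i\le\hat F_i$ with
$$\min\Big(\sum_ia_i\circ S_i+\Psi\Big)=\min\hat\Phi=:\underline\Phi.$$
We freeze $a_i$ and $\underline\Phi$ during the phase. With $h:=\sqrt{\Gamma/n}$, we use the variable $v$ given by $y=\bar y+hv$, and set
$$E_i(p):=h^{-2}(F_i-a_i)(S_i\bar y+hp),\qquad E_0(v):=h^{-2}\Big[\Big(\sum_ia_i\circ S_i+\Psi\Big)(\bar y+hv)-\underline\Phi\Big].$$
Define $\hat E_i$ in the same way from the current $\hat F_i$. Put $E:=E_0+\sum_iE_i\circ S_i$ and $\hat E:=E_0+\sum_i\hat E_i\circ S_i$, with sums over $i\ge1$. Then
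$$E_0\ge0,\qquad0\le\hat E_i(p)\le E_i(p)\le2E_i(0)+\|p\|^2,\qquad E(0)\le n.\tag{3.1}$$
The quadratic bound uses $\|\nabla E_i\|^2\le2E_i$. Since $E_0$ is $1/\kappa$-strongly convex, we also have
$$\hat E(v)\le n\quad\Longrightarrow\quad\|v\|\le3\sqrt{n\kappa}.\tag{3.2}$$

For $\tau\in(0,1]$, an *upper model at scale $\tau$* is a known family of compact convex sets $U_i\subseteq\mathbb R^{d_i}\times[1,48dn]$ with two properties:

- **(a)** $E_i(\tau p)\le b$ whenever $(p,b)\in U_i$.
- **(b)** If $\hat E(v)\le n$, there are $b_i$ with $(S_iv,b_i)\in U_i$ and $\sum_ib_i\le108dn$.

Both properties survive further queries.

**Lemma 3.4.** *Given an upper model at scale $\tau$, with $1/\tau$ polynomial, $\tilde O(1/\tau)$ queries produce a point $v^+$ and a model $\hat E^+$ such that*
$$E(v^+)\le\tfrac12E(0)+\tfrac12\min\hat E^++n/8.$$

*Proof.* Let $\theta:=1/100$ and $\eta:=\theta/(108d\log(48dn))$. Put
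$$Q_i^0:=(3\sqrt{2dn\kappa}+1)\mathbb B\times[0,n+1].$$
Let $\phi_{i,t}$ be the barrier of $Q_i^0\cap\operatorname{epi}\hat E_i$ just before step $t$. Start with weights $w_{i,1}:=\theta/\Lambda$.

At step $t=1,\dots,T$, let $(v_t,\ell_t,b_t)$ minimize
$$\Theta_t(v,\ell,b):=E_0(v)+\sum_i\big[\ell_i+\eta\,b_i\log b_i+w_{i,t}\phi_{i,t}(S_iv,\ell_i)\big]$$
subject to $(S_iv,b_i)\in U_i$ for all $i$. Then query $v_t$. Block $i$ makes a *mistake* if $E_i(S_iv_t)>\ell_{i,t}$, and in that case its weight is multiplied by $1+\theta/\Lambda$. Every term of $\Theta_t$ is nonnegative on its domain, and $\Theta_{t+1}\ge\Theta_t$. Write $\Theta_t^*$ for the minimum.

*Step 1: each block makes few mistakes.* Let $\hat v$ minimize the current $\hat E$, so that $\hat E(\hat v)\le n$. Choose $b$ from (b) and set $\ell_i:=\hat E_i(S_i\hat v)+\theta$. By (3.1) and convexity, $\hat E_i$ has a polynomial Lipschitz constant on the base of $Q_i^0$. Together with (3.2), this shows that $Q_i^0\cap\operatorname{epi}\hat E_i$ contains a ball of inverse polynomial radius around $(S_i\hat v,\ell_i)$. The barrier there is at most $\Lambda$ by Lemma 3.3(i). Hence the minimum is finite and attained, and
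$$\Theta_t^*\le\min\hat E+3\theta n+\Lambda W_t,\qquad W_t:=\sum_i(w_{i,t}-w_{i,1}).\tag{3.3}$$

Replacing the barriers in $\Theta_t$ by their tangents at the minimizer does not change the minimum. A mistake removes $(S_iv_t,\ell_{i,t})$ from the epigraph. By Lemma 3.3(ii), $\Theta_{t+1}^*-\Theta_t^*$ is therefore at least $1/e$ times the total weight of the mistaken blocks. Summing over $t$ gives $\Theta_{T+1}^*\ge\Lambda W_{T+1}/(e\theta)$. Combined with (3.3), this yields
$$\Lambda W_{T+1}\le3\theta n,\qquad\Theta_{T+1}^*\le\min\hat E^++6\theta n\le2n.\tag{3.4}$$
No weight grows by a factor above $1+3n$. So each block makes at most $N=O(\Lambda^2)$ mistakes, whatever $T$ is.

*Step 2: the values $b_{i,t}$ have a small envelope.* The Bregman distance of $b\log b$ satisfies
$$b'\log(b'/b)-b'+b\ge(\sqrt{b'}-\sqrt b)^2.$$
For $t<t'$, optimality at step $t$ and $\Theta_{t'}\ge\Theta_t$ thus give
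$$\eta\sum_i\big(\sqrt{b_{i,t'}}-\sqrt{b_{i,t}}\big)^2\le\Theta_{t'}^*-\Theta_t^*.$$
Write $\sqrt{b_{i,t}}-\sqrt{b_{i,1}}$ as a sum of increments over dyadic time intervals, at most one of each length. For a fixed length, the squared increments over all intervals and blocks sum to at most $2n/\eta$. Also $\sum_ib_{i,1}\le n+2n/\eta$, because $b\le1+b\log b$. The Cauchy–Schwarz inequality gives
$$\sum_i\max_tb_{i,t}=O\big(n\eta^{-1}\log^2(2T)\big).\tag{3.5}$$

*Step 3: averaging.* Let $v^+:=\frac1{2T}\sum_tv_t$, with $T\ge N/\tau$. We express $S_iv^+$ as a convex combination, in a different way for each block. A step without a mistake contributes $S_iv_t$ with weight $1/(2T)$. A mistaken step contributes $\tau S_iv_t$ with weight $1/(2T\tau)$. The remaining weight lies in $[0,1/2]$ and goes to the origin. By (a),
$$E_i(S_iv^+)\le\tfrac12E_i(0)+\frac1{2T}\sum_t\ell_{i,t}+\frac N{2T\tau}\max_tb_{i,t}.$$
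Summing over $i$ and using convexity of $E_0$, we obtain
$$E(v^+)\le\tfrac12E(0)+\tfrac12\Theta_{T+1}^*+\frac N{2T\tau}\sum_i\max_tb_{i,t}.$$
By (3.5), some $T=\tilde O(1/\tau)$ makes the last term at most $\theta n$. Now apply (3.4). ∎

Smoothness alone supplies an upper model at a scale of order $\kappa^{-1/2}$, which recovers the accelerated rate. The next section spends additional queries to enlarge the scale.

## 4 Building upper models

### 4.1 Inner and outer sets

Fix $\rho\in[1,\sqrt\kappa]$ and let $\mathcal V:=\{v:\|v\|\le\rho\sqrt n\}$. An *item* is a pair $\alpha=(i,s)$ with $s\in\{1,2,4,\dots\}$ and $E_i(0)\le s^2\le16dn$. Each block has at most $\Lambda$ items. Define
$$K_\alpha^{\rm out}:=\{p:\hat E_i(p)\le3s^2,\ \|p\|\le\rho s\}.$$
Let $K_\alpha^{\rm in}$ be the convex hull of $s\mathbb B$ and all queried points $S_iv$ that lie in $K_\alpha^{\rm out}$. Since $\hat E_i=E_i$ at queried points, (3.1) gives
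$$s\mathbb B\subseteq K_\alpha^{\rm in}\subseteq K_\alpha^{\rm out}\subseteq\rho s\mathbb B,\qquad E_i\le3s^2\ \text{ on }K_\alpha^{\rm in}.\tag{4.1}$$
Queries enlarge the inner sets and shrink the outer sets.

To *probe* $v$ is to query $2^jv$ for all integers $|j|\le\Lambda$. Suppose $2^{-\Lambda}\rho s\le\|S_iv\|\le2^\Lambda$. After probing, the largest dyadic multiple of $S_iv$ in the outer set has been queried, so it lies in the inner set. Thus
$$|S_iv|_{K_\alpha^{\rm in}}\le2\,|S_iv|_{K_\alpha^{\rm out}}.\tag{4.2}$$

We say that $v$ *surprises* $\alpha$ if $S_iv\in2K_\alpha^{\rm out}\setminus256K_\alpha^{\rm in}$. We say that $\alpha$ is *unresolved at $v$* if $S_iv\in K_\alpha^{\rm out}\setminus300K_\alpha^{\rm in}$, and write $\mathcal J(v)$ for the set of such items. These sets only shrink over time. A block with $\|S_i\|\le1/(\rho\sqrt n)$ is *negligible*: none of its items is unresolved at any $v\in\mathcal V$.

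**Lemma 4.1.** *Let $\mathbb B\subseteq K_0\subseteq\dots\subseteq K_J\subseteq\rho\mathbb B$ be convex bodies of dimension at most $d$. Suppose every convex subset of $\mathbb B$ of volume at least $V$ contains a point $p$ with $|p|_{K_0}\le2|p|_{K_J}$. Then the number of $j$ with $K_j\not\subseteq8K_{j-1}$ is at most*
$$M:=\big\lfloor C_0V\rho^{d-1}\log^2(2\rho)\big\rfloor,$$
*for a constant $C_0$.*

*Proof.* See Appendix 8.1. ∎

**Lemma 4.2.** *Let $V\le1$, with $1/V$ polynomial. One can probe $\tilde O(1/V)$ vectors so that the following holds for every item $\alpha$ of a non-negligible block. Among any batches of vectors probed afterwards, at most $M$ contain a vector that surprises $\alpha$ at the start of the batch.*

*Proof.* Draw $O(V^{-1}\log(2n/V))$ independent vectors $\xi\sim\mathcal N(0,X)$. The direction of $S_i\xi$ is uniform, so attaching an independent radius gives a uniform point of $\mathbb B$.

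By John's theorem, a convex set of volume $V$ contains an ellipsoid of volume at least $d^{-d}V$. For a family of bounded VC dimension, such as ellipsoids, $O(\epsilon^{-1}\log(1/(\epsilon\delta)))$ independent points meet all members of measure at least $\epsilon$ with probability $1-\delta$ [21]. Hence, with probability at least $3/4$, in every block every convex subset of $\mathbb B$ of volume at least $V$ contains a positive multiple of some $S_i\xi$.

For a non-negligible block, $\varsigma_i^2\ge\|S_i\|^2/(nd)\ge1/(\rho^2n^2d)$. So, with probability at least $3/4$, all its norms $\|S_i\xi\|$ and their reciprocals are polynomial, simultaneously for all such blocks. Fix a sample with both properties and probe it. Then (4.2) holds for every $\xi$.

List the successive inner sets of $\alpha$ from this moment on, followed by its outer sets in reverse order, and divide them by $s$. This chain satisfies the hypothesis of Lemma 4.1. A surprising vector has gauge ratio above $128$ before its batch, and at most $2$ afterwards by (4.2). One of the two gauges therefore changes by a factor above $8$, which gives an index counted by Lemma 4.1. ∎

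### 4.2 Superposing multipliers

Probing a vector $v$ makes progress on $\mathcal J(v)$, but there may be very many different such sets. The next lemma treats all of them together.

**Lemma 4.3.** *For the current inner and outer sets, there is a batch of $\tilde O(\rho^2)$ vectors such that the set $\mathcal A$ of items they surprise satisfies*
$$\sum_{(i,s)\in\mathcal J(v)\setminus\mathcal A}s^2\le2n\qquad\text{for every }v\in\mathcal V.$$

*Proof.* For a random vector, let $\pi_\alpha$ be the probability that it surprises $\alpha$. The attainable vectors $\pi$ form a polytope. Put $\pi_0:=1/(96d\Lambda^2\rho^2)$. We claim that some attainable $\pi$ satisfies
$$\sum_{\alpha=(i,s)\in\mathcal J(v)}s^2(1-\pi_\alpha/\pi_0)_+\le n\qquad\text{for every }v\in\mathcal V.\tag{4.3}$$
The left side is convex in $\pi$, and there are finitely many sets $\mathcal J(v)$. By the minimax theorem, it suffices to achieve (4.3) in expectation for a given finitely supported distribution of $v$.

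Let $\delta_\alpha:=\Pr[\alpha\in\mathcal J(v)]$ and $\beta_i:=1+\mathbb E\|S_iv\|^2$. Then $\delta_\alpha s^2\le\beta_i$ and $\sum_i\beta_i\le3d\rho^2n$. Consider
$$u:=\sum_{l=1}^N\epsilon_lv_l,$$
with independent copies $v_l$ of $v$ and independent uniform signs $\epsilon_l$.

Fix $\alpha=(i,s)$, and let $N\ge1$ be the least power of two with $N\ge s^2/(8\beta_i)$. Then $N-1\le s^2/(4\beta_i)$. For each $l$, consider the event that

- $\epsilon_l=1$ and $\alpha\in\mathcal J(v_l)$;
- $\alpha\notin\mathcal J(v_{l'})$ for all $l'\ne l$;
- $\|S_i(u-\epsilon_lv_l)\|\le s$.

These events are disjoint. By (4.1), each implies that $u$ surprises $\alpha$. By independence and Markov's inequality, each has probability at least
$$\frac{\delta_\alpha}2\Big(1-(N-1)\delta_\alpha-\frac{(N-1)\beta_i}{s^2}\Big)\ge\frac{\delta_\alpha}4.$$

At most $\Lambda$ values of $N$ arise over all items. Choosing $N$ uniformly among them gives $\pi_\alpha\ge\delta_\alpha s^2/(32\Lambda\beta_i)$ for every item. Consequently,
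$$\sum_{\alpha:\,\pi_\alpha\le\pi_0}\delta_\alpha s^2\le32\Lambda^2\pi_0\sum_i\beta_i\le n,$$
which proves the claim.

Take a distribution satisfying (4.3). With positive probability, $\tilde O(1/\pi_0)$ independent draws surprise every item with $\pi_\alpha\ge\pi_0/2$. Any such outcome is a suitable batch. ∎

**Lemma 4.4.** *With $\tilde O(1/V+\rho^2M)$ queries one obtains an upper model at scale $\tau:=\rho/(900\sqrt\kappa)$.*

*Proof.* Apply Lemma 4.2, and then probe $2M$ successive batches from Lemma 4.3. At the end,
$$\sum_{(i,s)\in\mathcal J(v)}s^2\le4n\qquad\text{for every }v\in\mathcal V.\tag{4.4}$$
If $M=0$, this holds because probing $v$ would surprise any unresolved item, so there is none. If $M\ge1$, an item unresolved at the end was unresolved throughout and was outside $\mathcal A$ in at least $M$ batches. Summing Lemma 4.3 over the batches gives (4.4).

Define
$$U_i:=\operatorname{conv}\bigcup_s\big(\tau^{-1}K_{(i,s)}^{\rm in}\times\{3s^2\}\big).$$
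Property (a) follows from (4.1) and convexity.

For (b), let $\hat E(v)\le n$ and $v':=300\tau v$. Then $v'\in\mathcal V$ by (3.2), and $\hat E(v')\le n$ by convexity. Let $s_i^0$ be the least power of two whose square is at least
$$\max\{1,\ E_i(0),\ \hat E_i(S_iv'),\ \|S_iv'\|^2/\rho^2\}.$$
Then $(s_i^0)^2\le8dn$ and $\sum_i(s_i^0)^2\le20dn$. Also $S_iv'\in K_{(i,s)}^{\rm out}$ for all levels $s\ge s_i^0$.

Let $s_i\ge s_i^0$ be the first level not unresolved at $v'$. It exists because (4.4) forces $s^2\le4n$ for unresolved items. If $s_i>s_i^0$, then $(i,s_i/2)$ is unresolved, so (4.4) gives $\sum_is_i^2\le20dn+16n\le36dn$. Finally $\tau S_iv\in K_{(i,s_i)}^{\rm in}$, so we may take $b_i=3s_i^2$. ∎

## 5 A dual method with the optimal rate

Set $\rho:=\kappa^{1/D}$ and
$$\frac1V:=\begin{cases}1+C_0\rho^{d-1}\log^2(2\rho),&d\le3,\\ \rho^{(d+1)/2},&d\ge4.\end{cases}$$

> **The separable dual cutting-plane method**
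>
> Input: $\kappa$. Query $0$, take $\bar y=\operatorname{argmin}\hat\Phi$, query $\bar y$, and set $\Gamma=1$.
>
> While $\Gamma>(6\kappa)^{-2}$:
> 1. Form $E_0$ and $E_i$ as in Section 3.2.
> 2. Build an upper model by Lemma 4.4.
> 3. Compute $v^+$ by Lemma 3.4.
> 4. Set $\bar y\leftarrow\bar y+hv^+$, query $\bar y$, and set $\Gamma\leftarrow3\Gamma/4$.
>
> Output: $\bar y$ and $x(\bar y)$.

The samples in Section 4 only establish the existence of suitable queries. Their required properties depend on known data alone, so the method is deterministic.

**Theorem 5.1.** *For every $d\ge1$, the method stops after*
$$\tilde O\big(\kappa^{1/2-1/D}\big)$$
*queries and returns $\bar y$ with $H(x(\bar y))-q(\bar y)\le\varepsilon$. In particular, for $d\ge2$, a budget of $k\ge2$ iterations suffices for*
$$H(x(\bar y))-\min H\le O\!\left(\frac{L_F\gamma^2\log^{O(1)}(nk)}{k^{2+4/(D-2)}}\right).$$

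*Proof.* We maintain the invariant
$$\Delta:=2(\Phi(\bar y)-\Phi_*)+(\Phi_*-\min\hat\Phi)\le\Gamma.$$
It implies the condition needed to start a phase. It holds initially, because smoothness gives $\Phi(\bar y)-\min\hat\Phi\le1/2$.

In the original variables, Lemma 3.4 states that
$$2\Phi(\bar y^+)\le\Phi(\bar y)+\min\hat\Phi^++\Gamma/4.$$
Hence $\Delta^+\le\Phi(\bar y)-\Phi_*+\Gamma/4\le3\Gamma/4$. After $O(\log(2\kappa))$ phases, Lemma 3.2 applies.

A phase uses $\tilde O(1/V+\rho^2M+\sqrt\kappa/\rho)$ queries. For $d\le3$, we have $M=0$ and $\rho^{d-1}=\sqrt\kappa/\rho$. For $d\ge4$, both $1/V$ and $\rho^2M$ are $\tilde O(\rho^{(d+1)/2})$, and $\rho^{(d+1)/2}=\sqrt\kappa/\rho$. This proves the query bound. Inverting it gives the rate, and the initialization alone covers small budgets. ∎

**Remark 5.1.** The theorem also covers a constraint $Ax=c$ that has a multiplier of norm at most $R$. Take $g(z)=2R\|z-c\|$. An $\varepsilon$-optimal $x(\bar y)$ then satisfies $\|Ax(\bar y)-c\|\le\varepsilon/R$. Thus the dual gradient norm studied in [1, 4] decreases at the same improved rate.

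## 6 A matching lower bound

**Theorem 6.1.** *Let $d\ge2$. There is a constant $c>0$ such that, for every sufficiently large $k$, there are $n\le k^{23}$, $A$ and $g$ with the following property. For every randomized dual method that makes $k$ queries and outputs any vector $\hat x$, some choice of $f_1,\dots,f_n$ gives*
$$\mathbb EH(\hat x)-\min H\ge\frac{c\,L_F\gamma^2}{k^2\,(k\log k)^{4/(D-2)}}.$$
*The same statement holds for $\max q-\mathbb Eq(\hat y)$ and any dual output $\hat y$.*

The notation of this section is independent of Sections 3–5.

### 6.1 The blocks and the coupling matrix

Let $\nu:=\min\{d-1,2\}$, so that $D=d+\nu+1$. Write
$$p=(t,z,w)\in\mathbb R\times\mathbb R^{d-\nu}\times\mathbb R^{\nu-1}.$$
For $d=2$ the coordinate $w$ is absent, and $|w|$ means $0$. Define $\omega$ by $\omega^{-(D-2)/2}=C_1k\log k$, where $C_1$ is a large constant.

Choose $M_0=\Theta(\omega^{-(d-\nu-1)/2})$ unit vectors in $\mathbb R^{d-\nu}$ at pairwise distance at least $4\sqrt\omega$. Each block has one *cell* for each of these vectors, and $e_c$ denotes the vector of cell $c$. Each cell is secretly *on* or *off*. Set
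$$\varphi_0(p):=\max\{2(1-\omega)\|z\|-2t,\ |w|\},$$
$$\varphi_i(p):=\max\Big\{0,\ \varphi_0(p)-2,\ \max_{c\text{ on in block }i}\big(\langle e_c,z\rangle-t-20\big)\Big\},\qquad f_i:=\tfrac12\|\cdot\|^2+\varphi_i^*.$$
Then $\sigma=1$, $f_i\ge0$, and $f_i^*$ is the Moreau envelope of $\varphi_i$.

Say that $p$ *exposes* cell $c$ if $\langle e_c,z\rangle-t>\varphi_0(p)$.

**Lemma 6.1.** *The value and gradient of $f_i^*$ at $p$ depend only on the states of exposed cells. At most one cell of the block is exposed, and exposure implies*
$$\big|t-\|z\|\big|\le2\omega\|z\|,\qquad|w|\le2\omega\|z\|.\tag{6.1}$$

*Proof.* The function $\varphi_i$ is $2\sqrt2$-Lipschitz, so its envelope at $p$ is determined by its values on $p+3\mathbb B$. On that ball the term of an unexposed cell is below $\varphi_0-2$, since $9\sqrt2<18$.

Exposure gives
$$\|z\|-t\ge\langle e_c,z\rangle-t>\max\{|w|,\ 2(\|z\|-t)-2\omega\|z\|\}.$$
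This implies (6.1) and $\langle e_c,z\rangle>(1-2\omega)\|z\|$. Thus $z/\|z\|$ is at distance less than $2\sqrt\omega$ from $e_c$, which can hold for only one cell. ∎

Put $M_1:=\lceil\omega^{-\nu}\rceil$ and $M:=M_0M_1=\Theta(C_1k\log k)$. Let $T:=4k$, $B:=k^4$ and $r:=1000T/\omega$, so that $r\le k^3$ for large $k$. Let $P\in[k^{15},2k^{15}]$ be prime.

There are $T$ layers of blocks. A layer consists of groups indexed by $\{1,\dots,2B\}\times\mathbb Z_P$, each containing $M_1$ blocks. So a layer has $n_0:=2BPM_1$ blocks. Number the cells of each group from $1$ to $M$.

Each layer has $W:=MP$ *nodes* $(a,a')\in\{1,\dots,M\}\times\mathbb Z_P$. Node $(a,a')$ owns cell number $a$ in each group $(j,aj+a')$, for $j=1,\dots,2B$. Every cell has exactly one owner, and two distinct nodes share at most one group. A node holds a word $\chi\in\{0,1\}^B$, and the states of its cells are $(\chi,\mathbf1-\chi)$.

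We use two kinds of vectors within a layer:

- For a node $N$, the vector $v_N$ equals $(1-\omega,e_c,0)$ in the block of each cell $c$ of $N$, and is zero elsewhere.
- For a group $J$, the vector $u_J$ equals $(\omega,0,0)$ in every block of $J$, and is zero elsewhere.

They span a subspace $\mathcal S^0$ of dimension at most $3BP$. Let $p^0(N,\chi)$ be $v_N$ plus the sum of $u_J$ over the $B$ groups in which $\chi$ turns the cell of $N$ on. Since $\|v_N\|^2\le4B$ and $\|u_J\|^2\le2$, we have $\|p^0(N,\chi)\|\le4\sqrt B$.

We next perturb $\mathcal S^0$ so that no single vector exposes many cells.

**Lemma 6.2.** *There is a linear map $Z:\mathcal S^0\to(\mathbb R^d)^{n_0}$ with $\|Z\|\le4$ such that:*

*(i) every block of every $Zp^0(N,\chi)$ has norm at most $1/(2r)$;*

*(ii) every vector in $\mathcal S:=(I+Z)\mathcal S^0$ exposes at most $C_2BP\log k$ cells, where $C_2$ does not depend on $C_1$.*

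*Proof.* See Appendix 8.2. ∎

Let $A^\top$ be an isometry onto the product of $T$ copies of $\mathcal S$, one per layer. Then $L_F=1$, and we identify $y$ with $A^\top y$.

### 6.2 The hidden path

Identify the nodes of a layer with $\mathbb Z_W$. Give every node an independent uniform *secret* in $\mathbb Z_W^T\times\mathbb Z_2$.

The secrets determine a path. Start from the state $0\in\mathbb Z_W^T\times\mathbb Z_2$. In layer $l$, visit the node given by coordinate $l$ of the state, and add its secret to the state. The $\mathbb Z_2$ coordinate of the final state is the *type* of the instance.

We encode the secrets in the words as follows. Let $b:=\lfloor B/20\rfloor$. A Hamming ball of radius $b$ has at most $2^{0.29B}$ points. Greedy selection therefore gives a linear code with distance above $b$ and at least $2^{0.71B}$ words. Its dual code $\mathcal C$ has at most $2^{0.29B}$ words, and any $b$ coordinates of a uniform word in any coset of $\mathcal C$ are uniform.

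A second greedy selection gives at least $2^{0.42B}\ge2W^T$ cosets of $\mathcal C$ at pairwise distance above $b$. Assign one coset to each possible secret. Draw each node's word uniformly from the coset of its secret.

For an instance $\psi$, let $p(\psi)$ equal $r(I+Z)p^0(N,\chi)$ in each layer, where $N$ is the path node and $\chi$ is its word. Define
$$Y:=\operatorname{conv}\{p(\psi):\psi\text{ has type }0\},\qquad g(\zeta):=\max_{y\in Y}\langle-y,\zeta\rangle.$$
Then $G$ is the indicator function of $Y$, and we may take $\gamma=20r\sqrt{TB}$. Neither $A$ nor $g$ depends on the instance drawn.

**Lemma 6.3.** *We have $\min\tilde q=0$ for type $0$, and $\min\tilde q\ge3TB$ for type $1$.*

*Proof.* Let $\psi$ have type $0$. Apart from a perturbation of norm at most $1/2$, each block of $p(\psi)$ is $r$ times one of
$$0,\qquad(\omega,0,0),\qquad(1,e_c,0),\qquad(1-\omega,e_c,0)\ \text{ with }c\text{ off}.$$
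At these points $\varphi_0=0$, and $\langle e_{c'},z\rangle\le t$ for every cell $c'$ that is on. Hence every $\varphi_i$ vanishes at $p(\psi)$. Since $0\le f_i^*\le\varphi_i$, the minimum is $0$.

Now let $\psi'$ have type $1$. Its path nodes own $TB$ cells that are on, all in distinct blocks. Let $\lambda(p)$ be the sum of $\langle e_c,z\rangle-t$ over those cells, each evaluated in its own block. We bound $\lambda(p(\psi))$ for $\psi$ of type $0$, first omitting the factor $r$ and the perturbation.

A layer where both paths visit the same node contributes $\omega$ times the Hamming distance between the two words. There is a first layer where the path secrets differ. The nodes coincide there, so that layer contributes at least $\omega B/20$. A layer with different nodes has at most one shared group and contributes at least $-2$. Restoring $r$ and the perturbation, and using $\omega B\ge80T$, we get
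$$\lambda(p(\psi))\ge r(\omega B/20-2T)-TB\ge24TB.$$
By linearity this holds throughout $Y$. For each cell that is on, $f_i^*(p)\ge\langle e_c,z\rangle-t-21$. Therefore $\tilde q\ge3TB$ on $Y$. ∎

### 6.3 Proof of Theorem 6.1

Draw the instance as above and fix the method's random choices. We answer each query by revealing the states of all exposed cells. Once at least $b$ bits of a node have been requested, we call the node *open* and reveal its whole word and secret. By Lemma 6.1, this information determines the true answers.

By Lemma 6.2, at most $kC_2BP\log k/b$ nodes are ever opened in a layer. This is at most $W/2$ when $C_1$ is large. The nodes opened by a query are determined before its answer is given.

Conditioned on the history, the unopened nodes are independent, and at most $b-1$ bits of each are known. Their secrets are therefore independent and uniform. They remain so if one more bit of each node is revealed.

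Let $l_j$ be the length of the initial segment of the path that is open after query $j$. Suppose $l_{j-1}<T$. The next path node is then known and unopened. Condition also on the secrets of all other nodes. Each later path node, and finally the type, equals a fresh coordinate of this node's secret plus a function of the preceding path nodes. So they are all independent and uniform.

It follows that $l_j-l_{j-1}>i$ with probability at most $2^{-i}$. Hence $\mathbb El_k\le2k$, and $l_k<T$ with probability at least $1/2$.

Fix a final history with $l_k<T$. It determines $\hat x$, and the type is uniform. A block contains at most one cell of each node, so each individual $f_i$ is conditionally independent of the type. By linearity of expectation and Lemma 6.3,
$$\mathbb E[H(\hat x)\mid\text{history, type }1]=\mathbb E[H(\hat x)\mid\text{history, type }0]\ge0.$$
For type $1$, however, $\min H\le-3TB$. The expected error is therefore at least
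$$\frac{3TB}4=\frac{3\gamma^2}{1600\,r^2}=\Omega\Big(\frac{L_F\gamma^2\omega^2}{k^2}\Big).$$
After averaging over the method's random choices, some instance has at least this expected error. The dual statement follows in the same way, using $f_i^*$ and exchanging the two types. ∎

## 7 Conclusions

For separable strongly convex problems, the iteration complexity of dual methods is $\kappa^{1/2-1/\min\{2d,\,d+3\}}$ up to logarithmic factors. The accelerated rate $1/k^2$ is thus suboptimal in every fixed block dimension, and it is the limit of the optimal rates as $d$ grows. The formula changes at $d=3$ because, beyond that dimension, superposing multipliers improves on random multipliers alone. Whether the same rates are possible with inexpensive iterations remains open.

## 8 Appendix

### 8.1 Proof of Lemma 4.1

Let $d'\le d$ be the dimension. We use three standard facts from convex geometry [22]:

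- $\operatorname{vol}(K-K)=O(\operatorname{vol}K)$ for every convex body $K$.
- $\operatorname{vol}K\cdot\operatorname{vol}K^\circ=\Omega(1)$ when $K=-K$.
- The points of a convex subset of $\mathbb B$ within distance $t$ of its complement have volume $O(t)$.

For each index $j$ being counted, choose $z_j\in K_j$ and $u_j\in K_{j-1}^\circ$ with $\langle u_j,z_j\rangle=8$. Write $K^r:=K\cap r\mathbb B$. Let $r$ and $h$ be the powers of two such that
$$r/2<\|z_j\|\le r,\qquad h/2<\max_{p\in K_J^r}\langle u_j,p\rangle\le h.$$
Since $\|u_j\|\le1$, we have $8\le h\le r\le2\rho$. There are $O(\log^2(2\rho))$ such pairs. It suffices to show that each pair occurs for $O(Vr^{d'-1})$ indices.

Fix $(r,h)$ and a corresponding $j$, and write $u=u_j$ and $z=z_j$. Every $p\in K_J^r$ with $\langle u,p\rangle\ge4$ satisfies $|p|_{K_0}\ge4>2|p|_{K_J}$. By hypothesis, this cap has volume at most $Vr^{d'}$.

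Let $\Pi:=\{p\in K_J^r:\langle u,p\rangle=4\}$ be its base. The cap contains a pyramid over $\Pi$ whose height, measured by $u$, is at least $h/4$. The pyramid $\operatorname{conv}(\{0\}\cup\Pi)$ has height $4$, so its volume is at most $16Vr^{d'}/h$. By the first two facts, the set
$$N_j:=\{v:|\langle v,p\rangle|\le1\text{ for all }p\in\Pi\}$$
has volume $\Omega(h/(Vr^{d'}))$.

Take $v\in N_j$ and put $u':=(u+v)/5$. Then $\langle u',p\rangle\le1$ on $\Pi$. Since $z/2\in\Pi$, we also have $\langle u',z\rangle\ge6/5$. Consider any $p\in K_J^r$.

- If $\langle u,p\rangle\le4$, the segment from $p$ to $z$ meets $\Pi$, which forces $\langle u',p\rangle\le1$.
- If $\langle u,p\rangle>4$, scaling $p$ down to $\Pi$ gives $\langle u',p\rangle\le h/4$.

The first case covers all of $K_{j-1}^r$. Hence
$$u'\in(K_{j-1}^r)^\circ\setminus(K_j^r)^\circ,$$
so the sets $(u_j+N_j)/5$ are disjoint for different $j$. By the two cases, they all lie in the convex set $Q:=\mathbb B\cap h(K_J^r)^\circ$.

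The point $u'+hz/\|z\|^2$ is outside $Q$. So these disjoint sets lie within distance $2h/r$ of the complement of $Q$, and their total volume is $O(h/r)$ by the third fact. Each has volume $\Omega(h/(Vr^{d'}))$, so there are $O(Vr^{d'-1})$ of them. ∎

### 8.2 Proof of Lemma 6.2

Let the $z$ components of $Z$ be zero. Let its $t$ and $w$ components be independent centered Gaussian linear forms on $\mathcal S^0$, with covariance $I/n_0$. There are at most $2n_0$ such forms, and $\dim\mathcal S^0\le3n_0/2$. The standard bound on the norm of a Gaussian matrix gives $\|Z\|\le4$ with probability $1-o(1)$.

With probability $1-o(1)$, every block of $Zu$ has norm $O(\|u\|\sqrt{\log k/n_0})$, simultaneously for the polynomially many generators $u=v_N$ and $u=u_J$. Every block of every $Zp^0(N,\chi)$ then has norm $O(B\sqrt{\log k/n_0})$. This is at most $1/(2r)$ for large $k$, which proves (i).

Exposure is invariant under positive scaling, and $0$ exposes nothing. For (ii), it is therefore enough to consider $(I+Z)u$ with $\|u\|=1$. Take a $1/(20n_0)$-net of the unit sphere of $\mathcal S^0$ with at most $(60n_0)^{3BP}$ points. Suppose $\|Z\|\le4$. If a block of $(I+Z)u$ satisfies (6.1), then the same block for the nearest net point satisfies (6.1) with $1/n_0$ added to both right sides.

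For a fixed net point, the components $z_i$ are deterministic and $\sum_i\|z_i\|^2\le1$. The $\nu$ other components of each block are independent Gaussians of variance $1/n_0$. The expected number of blocks satisfying the relaxed inequalities is thus at most
$$\sum_i\big(2\omega\sqrt{n_0}\,\|z_i\|+n_0^{-1/2}\big)^\nu=O(n_0\omega^\nu+\sqrt{n_0})=O(BP),$$
where we used $\nu\in\{1,2\}$.

These events are independent across blocks. By the Chernoff bound, their number exceeds $\lambda:=C_2BP\log k$ with probability at most $2^{-\lambda}$. Since $n_0\le k^{22}$ for large $k$, a union bound over the net succeeds for a large absolute constant $C_2$. Lemma 6.1 now gives (ii). ∎
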